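\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\mistake}{\mathsf{Mistake}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Transparency Is All or Nothing in Online Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online strategic classification, a learner that hides its randomly drawn classifier from the agents can be forced to make many times more mistakes than the best hypothesis, while a learner that reveals it has sublinear regret. We determine the whole tradeoff between these extremes. Suppose there are $n$ hypotheses, each agent has at most $m$ useful manipulations, and the learner may send one of $k$ public signals about its classifier. Up to rounding and one signal, the optimal multiplicative regret is
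\[
\frac{m}{1+(m-1)(k-1)/n}.
\]
So a signal with $99\%$ of the bits needed to name a hypothesis is asymptotically worthless, and withholding a single bit can cost regret $T/40$ when agents have two possible moves. The optimal policy either names its classifier or says nothing about it. We achieve this ratio with additive term $O(m\sqrt{T\ln n})$, and prove the lower bound by a topological argument. All-or-nothing disclosure is also asymptotically optimal when transparency is measured by mutual information. Even on undirected graphs of degree three, sublinear regret requires $n$ signals.

Next, we show that these barriers come from addressing all agents with the same signal. If an agent may send one unverifiable message first, then a reply of $\log_2(m+1)$ bits gives the mistake bounds of non-strategic learning, even when manipulation costs are unknown and adversarial. In the realizable case this is exponentially better than full transparency.
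\end{abstract}

\section{Introduction}

A lender that announces its approval rule invites applicants to adjust their records to fit it. \emph{Strategic classification} \citep{hardt} studies how to learn in the presence of such responses, and one of its basic questions is how much the learner should disclose.

\citet{aby} found a surprising answer in the online setting, where an adversary chooses the agents and feasible manipulations are the edges of a graph of degree $\Delta$. Let the learner draw a random classifier in each round. If agents see only its distribution, the learner can be forced to make $\Omega(\Delta)$ times as many mistakes as the best hypothesis. If agents see the classifier that was drawn, sublinear regret is possible. The learner gains by telling the agent something that the adversary did not know when it chose the agent.

This leaves open \emph{how much} the agent must be told. An institution could disclose a shortlist of rules, a few coefficients, or a noisy preview. One might expect that very little is needed. An agent has only $\Delta$ moves to choose from, and on the star graph behind the known lower bound, each disclosed bit halves the excess factor. This suggests that about $\log\Delta$ bits should capture the benefit of transparency.

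We show that this is false. In the worst case, public disclosure is essentially useless until it comes within about $\log\Delta$ bits of identifying an arbitrary hypothesis. We find the optimal multiplicative regret for every number of signals, including the leading constant, and it is attained by a policy that gives no partial hints. The obstruction is that one signal must steer every possible agent at once. A generalization of Kneser's conjecture shows that a short list of such signals always leaves a loophole that is open under all of them.

This explanation suggests a remedy. If the agent speaks first, the learner can answer with one recommended move. We show that this makes the strategic problem as easy as the non-strategic one, which publishing the classifier provably does not. Section~\ref{sec:overview} states the results in detail.

\subsection{Related Work}

Manipulation graphs were introduced by \citet{zc} and brought to online learning by \citet{aby}. For agents who see only the distribution, the latter place the optimal multiplicative regret between $\Delta/2$ and $e(\Delta+2)$. \citet{cmms} and \citet{ayz} extend the deterministic theory to infinite classes. For fully transparent randomized learners and $n$ hypotheses, \citet{hms} obtain the optimal regret $O(\sqrt{T\ln n})$, and show that $\Omega(\min\{n,\sqrt T\})$ mistakes can be forced in the realizable case. \citet{sbm} prove lower bounds for unknown personalized manipulations. These works treat the endpoints of the tradeoff that we study.

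Other forms of limited transparency have been considered. \citet{sxy} study deterministic online learners whose agents respond to past classifiers. In offline settings, \citet{bg} study randomized classifiers, \citet{ghalme} study hidden ones, \citet{bsc} release a set containing the classifier, and \citet{harris} recommend actions to agents with a prior. Bounds on the signal alphabet and on mutual information are standard in Bayesian persuasion \citep{dkq,lt}. To our knowledge, no earlier work determines the achievable regret as a function of either budget.

Our main lower bound uses the generalization by \citet{sarkaria} of the Kneser--Lov\'asz theorem \citep{lovasz}. \citet{ms} used Kneser's conjecture in a similar way, to find a small set of items acceptable to several agents. Our last result builds on mechanism design with evidence, where a claim followed by a random request for evidence is known to be more powerful than a one-shot rule \citep{gr,bw,sher}. We use this structure to restore full feedback to an online learner.

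\section{Model}

\subsection{Strategic Classification}

Let $G$ be a directed manipulation graph on a finite feature space $\cX$. We write $N[u]$ for the closed out-neighborhood of $u$ and $\Delta$ for the maximum out-degree. An undirected edge can be used in both directions. An agent is a pair $(u,y)\in\cX\times\{\pm1\}$ of true features and label.

A \emph{fractional classifier} $f:\cX\to[0,1]$ gives the probability that each node is accepted, and a \emph{classifier} is the special case $h:\cX\to\{0,1\}$. We use the free-edges costs of \citet{aby}: an agent at $u$ moves to a node of $N[u]$ that maximizes $f$, and stays at $u$ if $u$ is a maximizer. Other costs are discussed in Remark~\ref{rem:costs}. The acceptance probability and the loss are
\[
a_f(u)=\max_{v\in N[u]}f(v),\qquad
\ell(f;u,y)=\begin{cases}a_f(u)&y=-1,\\ 1-a_f(u)&y=+1.\end{cases}
\]

The learner knows $G$ and a class $\cH$ of $n\ge2$ classifiers. A node is \emph{active} if some $h\in\cH$ labels it $1$. The instance has \emph{width at most $m$} if every $N[u]$ contains at most $m$ active nodes. We assume $m\ge2$. One can always take $m=\Delta+1$, and our hard instances of width $m$ have out-degree at most $m$. We write $\log$ for $\log_2$.

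\subsection{Signals}

Each round $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item The learner commits to a \emph{policy}, which is a joint distribution of a signal $S_t$ from a finite set and a classifier $h_t$. The classifier need not belong to $\cH$.
\item The adversary sees the policy and the history, and chooses $(u_t,y_t)$.
\item The pair $(S_t,h_t)$ is drawn. The agent sees $S_t=s$ and moves to a best response $v_t$ to the fractional classifier $f_s(v)=\Pr[h_t(v)=1\mid S_t=s]$.
\item The learner decides according to $h_t(v_t)$ and observes $(v_t,y_t)$.
\end{enumerate}
A constant signal gives the fractional model of \citet{aby}, and $S_t=h_t$ gives their randomized algorithms model. A learner \emph{uses $k$ signals} if each of its policies has at most $k$ possible signals. The meaning of the signals may change from round to round. A learner has \emph{leakage $b$} if the mutual information $I(S_t;h_t)$ is at most $b$ bits under each of its policies. We also consider the easier \emph{revealed-features} variant, in which the learner sees $u_t$ after the round.

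Writing $q_s=\Pr[S_t=s]$, the mistake probability of a policy $\pi$ is
\[
L(\pi;u,y)=\sum_s q_s\,\ell(f_s;u,y).
\]
Any list $(q_s,f_s)_s$ comes from a policy, by thresholding $f_s$ at a uniformly random level.

\textbf{Learner's Objective:}
Let $\mistake(T)$ be the number of mistakes, $\ell_t(h)=\ell(h;u_t,y_t)$, and $\OPT=\min_{h\in\cH}\sum_t\ell_t(h)$. The regret is $\E[\mistake(T)-\OPT]$. A learner has \emph{ratio} (multiplicative regret) $\rho$ on an instance if $\E[\mistake(T)]\le\rho\,\E[\OPT]+o(T)$ against every adversary.

\section{Overview of Results}\label{sec:overview}

Our main quantity is
\begin{equation}\label{eq:rho}
\rho_k=\frac{n}{k-1+(n-k+1)/m}=\frac{m}{1+(m-1)(k-1)/n}.
\end{equation}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Disclosure & Measure & Upper Bound & Lower Bound\\
\midrule
$k$ signals & ratio & $\rho_k$ (Thm.~\ref{thm:upper})$^*$ & $n/\lceil n/\rho_k\rceil$ (Thm.~\ref{thm:lower})\\
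Leakage $\tau\log n$, $n\to\infty$ & ratio & $m-(m-1)\tau$ (Prop.~\ref{prop:mi}) & $m-(m-1)\tau$ (Thm.~\ref{thm:mi})\\
$k$ signals, undirected & regret per round & $O(\sqrt{\ln|\cX|/k})$ (Prop.~\ref{prop:sample})$^*$ & $\widetilde\Omega(1/\sqrt k)$ (Thm.~\ref{thm:undirected})\\
Recommendation & mistakes & $(1+\epsilon)\OPT+\frac{\ln n}{\epsilon}+1$ (Thm.~\ref{thm:consult}) & non-strategic bounds\\
\bottomrule
\end{tabular}
\caption{Results for $n$ hypotheses and width $m$. Starred bounds use one extra signal unless features are revealed. The lower bounds hold even when features are revealed.}
\end{table}

\textbf{Bounded Number of Signals:}
The optimal ratio with $k$ signals is $\rho_k$. This is exact when features are revealed and $m$ divides $n-k+1$, and it holds up to rounding and one signal in general. For $2\le k<n$ the ratio is $\Theta(\min\{m,n/k\})$, so withholding $j$ of the $\log n$ bits costs a factor of $\Theta(\min\{m,2^j\})$. The loss does not only appear at long horizons. With $n/2$ signals and $m=2$, regret $T/40$ can be forced for every $T$ (Theorem~\ref{thm:onebit}).

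\textbf{Bounded Mutual Information:}
Mutual information allows noisy hints over arbitrarily large alphabets. They do not help. With leakage $\tau\log n$, it is asymptotically optimal to be fully transparent with probability $\tau$ and fully opaque otherwise.

\textbf{Undirected Graphs:}
The instances above are directed and large. We also give undirected graphs with degree three and $O(n^2)$ nodes on which $n-1$ signals still force linear regret. On such graphs, the worst-case long-run regret per round with $k\le n/2$ signals is $1/\sqrt k$ up to logarithmic factors.

\textbf{Personalized Recommendations:}
If the agent sends a message before the random draw, then recommending one node gives the guarantee of randomized weighted majority, with no knowledge of the graph or the costs. In the realizable case the learner makes at most $2\ln n+1$ mistakes in expectation. Under full transparency, $\Omega(\min\{n,\sqrt T\})$ can be forced even on a known graph \citep{hms}.

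\section{Bounded Number of Signals}

\subsection{Upper Bound: Reveal-or-Pool Algorithm}

We first show how to imitate a distribution $p$ of full support on $\cH$ with $k$ signals. The $k-1$ most likely hypotheses get a signal each. The others are pooled into one fractional classifier, which is a smooth version of the biased vote of \citet{aby}.

Let $1\le k\le n+1$, let $R$ be the set of the $k-1$ most likely hypotheses, and define
\begin{equation}\label{eq:pool}
\mu=p(\cH\setminus R),\quad Z=1-\mu+\frac{\mu}{m},\quad
\bar p(v)=\frac1\mu\sum_{h\notin R}p(h)h(v),\quad f(v)=\min\{1,m\bar p(v)\}.
\end{equation}
The policy $\pi_p$ announces and uses each $h\in R$ with probability $p(h)/Z$. With the remaining probability $\mu/(mZ)$, it announces $\bot$ and uses $f$. If $k=n+1$, then $\mu=0$, the signal $\bot$ is never sent, and all terms involving $f$ are omitted.

\begin{lemma}\label{lem:pool}
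We have $1/\rho_k\le Z\le1$. For each node $u$, the average $\bar a(u)=\frac1\mu\sum_{h\notin R}p(h)a_h(u)$ satisfies $\bar a(u)\le a_f(u)\le m\bar a(u)$. For every agent,
\begin{equation}\label{eq:oneround}
Z\cdot L(\pi_p;u,y)=\sum_{h\in R}p(h)\ell(h;u,y)+\frac\mu m\,\ell(f;u,y)\le\sum_{h\in\cH}p(h)\ell(h;u,y).
\end{equation}
\end{lemma}
\begin{proof}
The choice of $R$ gives $\mu\le(n-k+1)/n$, which implies the bounds on $Z$. A union bound over the active nodes of $N[u]$ gives
\[
\max_{v\in N[u]}\bar p(v)\le\bar a(u)\le m\max_{v\in N[u]}\bar p(v).
\]
Together with $\bar a(u)\le 1$, this proves the second claim. The equality in \eqref{eq:oneround} is the definition of $\pi_p$. The inequality follows from $a_f(u)/m\le\bar a(u)$ when $y=-1$, and from $1-a_f(u)\le1-\bar a(u)$ when $y=+1$.
\end{proof}

It remains to learn $p$ without seeing $u_t$. Following \citet{aby}, we use the all-positive classifier with a small probability $\gamma$, under an extra signal $\star$, and we use the fact that an agent rejected by an announced classifier has not moved.

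Let $O_t$ be the event that $S_t=\star$, or that $S_t\in R$ and the agent is rejected. On $O_t$ we have $v_t=u_t$, so the learner can compute the probability of this event,
\[
o_t=\gamma+\frac{1-\gamma}{Z}\sum_{h\in R}p(h)\bigl(1-a_h(u_t)\bigr).
\]
Let $q_\bot=(1-\gamma)\mu/(mZ)$. Our loss estimates are
\begin{equation}\label{eq:est}
\hat\ell_t(h)=\begin{cases}
\ind{y_t=-1}+y_t\,\bigl(1-a_h(v_t)\bigr)\ind{O_t}/o_t & h\in R,\\[2pt]
\bigl(1-a_h(v_t)\bigr)\ind{S_t=\star}/\gamma & h\notin R,\ y_t=+1,\\[2pt]
h(v_t)\,\ind{S_t=\bot}\big/\bigl(q_\bot\max\{1,m\bar p(v_t)\}\bigr) & h\notin R,\ y_t=-1.
\end{cases}
\end{equation}
The second estimate has large variance. The slack in \eqref{eq:oneround} on positive agents will pay for it.

\begin{algorithm}[ht]
\caption{Reveal-or-pool algorithm.}\label{alg:main}
Set $\eta\gets\sqrt{\ln n/(6T)}$, $\gamma\gets\min\{2\eta,1/2\}$, and $w_1(h)\gets1$ for all $h\in\cH$\;
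\For{$t=1,\dots,T$}{
Let $p_t\propto w_t$, and form $\pi_{p_t}$ from \eqref{eq:pool}\;
Commit to announcing $\star$ and accepting every node with probability $\gamma$, and to following $\pi_{p_t}$ otherwise\;
Observe $(v_t,y_t)$ and compute $\hat\ell_t$ from \eqref{eq:est}\;
$w_{t+1}(h)\gets w_t(h)/(1+\eta\hat\ell_t(h))$ for all $h\in\cH$\;
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $1\le k\le n+1$. On every instance of width at most $m$, Algorithm~\ref{alg:main} uses at most $k+1$ signals and satisfies
\[
\E[\mistake(T)]\le\rho_k\left(\E[\OPT]+10\sqrt{T\ln n}\right)
\]
against any adaptive adversary. With revealed features, $k$ signals suffice for the same bound.
\end{theorem}

At $k=n+1$ this recovers the optimal rate of \citet{hms}. The proof uses a variant of the usual multiplicative weights bound. Let $\E_t$ denote expectation given the history and $(u_t,y_t)$.

\begin{lemma}\label{lem:weights}
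Let weights be updated as in Algorithm~\ref{alg:main}, for any $\eta>0$ and any estimates with $\eta\hat\ell_t(h)>-1$ and $\E_t\hat\ell_t(h)\le\ell_t(h)$. Put $g_t=\sum_hp_t(h)\frac{\hat\ell_t(h)}{1+\eta\hat\ell_t(h)}$. Then $\E\sum_tg_t\le\E[\OPT]+2\ln n/\eta$.
\end{lemma}
\begin{proof}
Round $t$ multiplies the total weight by $1-\eta g_t\le e^{-\eta g_t}$. Let $Y(h)=\prod_t(1+\eta\hat\ell_t(h))e^{-\eta\ell_t(h)}$, and let $h^\star$ attain $\OPT$. Comparing the final total weight with that of $h^\star$ gives
\[
\eta\sum_tg_t\le\ln n-\ln w_{T+1}(h^\star)=\ln n+\eta\,\OPT+\ln Y(h^\star).
\]
Each factor of $Y(h)$ is positive and has conditional expectation at most $1$, so $\E Y(h)\le1$ for every fixed $h$. By Jensen's inequality, $\E\ln Y(h^\star)\le\ln\E\sum_hY(h)\le\ln n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $2\eta>1/2$, the bound exceeds $T$, so assume $\gamma=2\eta\le1/2$. The first two estimates in \eqref{eq:est} are unbiased. The third has expectation at most $\ell_t(h)$, because $h(v_t)\le a_h(u_t)$. Since $o_t\ge\gamma$, we have $\eta\hat\ell_t\ge-1/2$. Thus Lemma~\ref{lem:weights} applies, and
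\begin{equation}\label{eq:second}
\frac{\hat\ell_t}{1+\eta\hat\ell_t}\ge\hat\ell_t-2\eta\hat\ell_t^{\,2}.
\end{equation}
Fix a round and write $p=p_t$. We bound the contributions to $\E_tg_t$.

First, consider $h\in R$. Here $\hat\ell_t(h)$ is $X$ or $1-X$, where $X=(1-a_h(u_t))\ind{O_t}/o_t$. Hence
\[
\sum_{h\in R}p(h)\,\E_t\hat\ell_t(h)^2\le1+\frac{1}{o_t}\sum_{h\in R}p(h)\bigl(1-a_h(u_t)\bigr)\le1+\frac{Z}{1-\gamma}\le3.
\]
By \eqref{eq:second}, the set $R$ contributes at least $\sum_{h\in R}p(h)\ell_t(h)-6\eta$.

Next, consider $h\notin R$ and $y_t=-1$. When $S_t=\bot$ we have $f(v_t)=a_f(u_t)$, and
\[
\sum_{h\notin R}p(h)\hat\ell_t(h)=\frac{\mu\,\bar p(v_t)}{q_\bot\max\{1,m\bar p(v_t)\}}=\frac{\mu\,a_f(u_t)}{m\,q_\bot}.
\]
So the first moments sum to $\frac\mu ma_f(u_t)$. Each estimate is at most $1/q_\bot$, so the second moments sum to at most $\mu/(mq_\bot)\le2$. The contribution is at least $\frac\mu m\ell(f;u_t,y_t)-4\eta$.

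Finally, consider $h\notin R$ and $y_t=+1$. Now $\eta\hat\ell_t(h)\in\{0,1/2\}$, so the contribution is exactly $\frac23\mu(1-\bar a(u_t))$. Since $m\ge2$, Lemma~\ref{lem:pool} shows that this is at least $\frac\mu m\ell(f;u_t,y_t)$.

By the equality in \eqref{eq:oneround}, $\E_tg_t+10\eta\ge Z\,L(\pi_p;u_t,y_t)\ge L(\pi_p;u_t,y_t)/\rho_k$. The mistake probability in the round is at most $\gamma+L(\pi_p;u_t,y_t)$. Summing and applying Lemma~\ref{lem:weights},
\[
\E[\mistake(T)]\le\rho_k\left(\E[\OPT]+\frac{2\ln n}{\eta}+12\eta T\right)=\rho_k\left(\E[\OPT]+4\sqrt{6T\ln n}\right).
\]

With revealed features, play $\pi_{p_t}$ and set $\hat\ell_t=\ell_t$. Then $g_t\ge\sum_hp_t(h)\ell_t(h)-\eta$, and the bound follows from Lemmas~\ref{lem:pool} and~\ref{lem:weights}.
\end{proof}

\subsection{Lower Bound}

We now show that no cleverer use of the signals improves on Algorithm~\ref{alg:main}. All our lower bounds reduce to one round. Let $\bar\ell(u,y)=\frac1n\sum_{h\in\cH}\ell(h;u,y)$.

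\begin{lemma}\label{lem:avg}
Let $\rho\ge0$. Suppose that for every policy $\pi$ available to the learner, some agent has $L(\pi;u,y)\ge\rho\,\bar\ell(u,y)+c$. Then an adaptive adversary forces $\E[\mistake(T)]\ge\rho\,\E[\OPT]+cT$, whatever feedback the learner receives.
\end{lemma}
\begin{proof}
Choose such an agent in every round, and use $\OPT\le\sum_t\bar\ell(u_t,y_t)$.
\end{proof}

The hard instance consists of many stars with shared leaves.

\begin{example}[The instance $\cI(m,n,r)$]
Let $n/m\le r<n$. There are three kinds of nodes.
\begin{itemize}
\item A \emph{leaf} is an $r$-element set $A\subseteq[n]$. It has no outgoing edges.
\item A \emph{center} is a tuple $c=(A_1,\dots,A_m)$ of leaves, not necessarily distinct, with union $[n]$. It has an edge to each $A_j$.
\item Each center has a \emph{guard}, whose only edge goes to that center.
\end{itemize}
For $i\in[n]$, the hypothesis $h^i$ labels exactly the leaves containing $i$ with $1$. The out-degree and the width are at most $m$.
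\end{example}

The adversary will place positive agents at centers and negative agents at guards and leaves. Then $\bar\ell=0$ at centers and guards, and $\bar\ell=r/n$ at leaves. The guards prevent the learner from simply accepting the centers.

\begin{lemma}\label{lem:guard}
For a policy $(q_s,f_s)_s$ and a center $c=(A_1,\dots,A_m)$, let $D(c)=\sum_sq_s\bigl(1-\max_jf_s(A_j)\bigr)$. The policy has loss at least $D(c)/2$ at $c$ or at its guard.
\end{lemma}
\begin{proof}
Under signal $s$, the loss at $c$ is at least $1-f_s(c)-\max_jf_s(A_j)$, and the loss at the guard is at least $f_s(c)$. Add these and average over $s$.
\end{proof}

Call a family of leaves \emph{blocking} if it contains a leaf of every center. By Lemma~\ref{lem:guard}, each signal of a good policy must essentially accept a blocking family. Each hypothesis accepts a blocking family too, and any leaf lies in only an $r/n$ fraction of these $n$ families. The key fact is that a shorter list of blocking families cannot be spread out in this way.

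\begin{lemma}\label{lem:kneser}
Let $1\le k<n$ and $r=k-1+\lceil(n-k+1)/m\rceil$. Any $k$ blocking families in $\cI(m,n,r)$ have a common leaf.
\end{lemma}

This is a form of the generalized Kneser theorem. Appendix~\ref{app:kneser} derives it from the result of \citet{sarkaria}. Note that $r=\lceil n/\rho_k\rceil$.

\begin{theorem}\label{thm:lower}
Let $1\le k<n$, $r=\lceil n/\rho_k\rceil$ and $\epsilon\in(0,1)$. On $\cI(m,n,r)$, every learner that uses $k$ signals can be forced to suffer
\[
\E[\mistake(T)]\ge(1-\epsilon)\,\frac nr\,\E[\OPT]+\frac{\epsilon T}{4k}.
\]
Hence its ratio is at least $n/r$, which equals $\rho_k$ when $m$ divides $n-k+1$.
\end{theorem}
\begin{proof}
Fix a policy. For each signal $s$, let $\theta_s$ be the minimum of $\max_jf_s(A_j)$ over all centers $(A_1,\dots,A_m)$. There are two cases.
\begin{enumerate}
\item Suppose $\sum_sq_s(1-\theta_s)\ge\epsilon/2$. Some signal has $q_s(1-\theta_s)\ge\epsilon/(2k)$, and the center attaining $\theta_s$ has $D(c)\ge\epsilon/(2k)$. Lemma~\ref{lem:guard} gives an agent with loss at least $\epsilon/(4k)$ and $\bar\ell=0$.
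\item Otherwise $\sum_sq_s\theta_s>1-\epsilon/2$. Each family $\{A:f_s(A)\ge\theta_s\}$ is blocking, so by Lemma~\ref{lem:kneser} they share a leaf $A$. The loss on $(A,-1)$ is greater than $1-\epsilon/2=(1-\epsilon)\frac nr\bar\ell(A,-1)+\epsilon/2$.
\end{enumerate}
Lemma~\ref{lem:avg} completes the proof.
\end{proof}

The coefficient of $T$ in Theorem~\ref{thm:lower} shrinks with $k$. The next theorem removes this dependence. Its proof adapts the argument of \citet{barany} for Kneser's conjecture by averaging over leaves.

\begin{theorem}[Withholding one bit]\label{thm:onebit}
Let $n$ be a multiple of $4$. On $\cI(2,n,3n/4)$, every learner that uses $n/2$ signals can be forced to suffer regret $T/40$, for every $T$.
\end{theorem}
\begin{proof}
Let $k=n/2$. The lemma of \citet{gale} states that for every $j\ge1$, the sphere $\mathbb S^k\subset\mathbb R^{k+1}$ contains $2j+k$ points such that each open hemisphere contains at least $j$ of them. Take $j=n/4$, and call the points $z_1,\dots,z_n$.

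For $x\in\mathbb S^k$, let $\nu_x$ be the distribution on leaves with
\[
\nu_x(A)\propto\prod_{i\notin A}\max\{0,\langle x,z_i\rangle\}.
\]
The normalizing constant is positive by the choice of the points, so $\nu_x$ is continuous in $x$. If $A\sim\nu_x$ and $A'\sim\nu_{-x}$, the complements of $A$ and $A'$ index points in opposite open hemispheres. They are therefore disjoint, and $(A,A')$ is a center.

Fix a policy, padded to exactly $k$ signals, and let $\phi_s(x)=\E_{A\sim\nu_x}f_s(A)$. By the Borsuk--Ulam theorem, the continuous map $\phi:\mathbb S^k\to\mathbb R^k$ has a point with $\phi(x)=\phi(-x)$. Put $\bar\phi=\sum_sq_s\phi_s(x)$.

If $\bar\phi\ge31/40$, some leaf has loss at least $31/40$, while $\bar\ell=3/4$. Otherwise, draw $A\sim\nu_x$ and $A'\sim\nu_{-x}$ independently. Since $1-\max\{a,b\}\ge(1-a)(1-b)$ on $[0,1]^2$,
\[
\E\,D\bigl((A,A')\bigr)\ge\sum_sq_s\bigl(1-\phi_s(x)\bigr)^2\ge(1-\bar\phi)^2>\left(\frac9{40}\right)^2>\frac1{20}.
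\]
Lemma~\ref{lem:guard} then gives an agent with loss at least $1/40$ and $\bar\ell=0$. Apply Lemma~\ref{lem:avg} with $\rho=1$.
\end{proof}

\begin{remark}[Weighted graphs]\label{rem:costs}
Give every edge of $\cI(m,n,r)$ a cost $\lambda\in(1/2,1)$, and let agents maximize acceptance probability minus path cost. The losses of the hypotheses do not change. Under signal $s$, let $M=\max_jf_s(A_j)$. The losses at a center and its guard sum to at least
\[
1-\max\{f_s(c),M\}+\max\{0,f_s(c)-\lambda\}\ge(1-\lambda)(1-M).
\]
So Theorems~\ref{thm:lower} and~\ref{thm:onebit} hold with the coefficient of $T$ multiplied by $1-\lambda$.
\end{remark}

\section{Bounded Mutual Information}

A noisy preview of a classifier can take many values and still reveal little. In this section we place no bound on the number of signals, and charge only for what the agent learns about $h_t$.

\subsection{Upper Bound}

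\begin{proposition}\label{prop:mi}
For every $\tau\in[0,1]$ and every instance of width at most $m$, there is a learner with leakage $\tau\log n+2$ and
\[
\E[\mistake(T)]\le\bigl(m-(m-1)\tau\bigr)\E[\OPT]+O\bigl(m\sqrt{T\ln n}\bigr).
\]
\end{proposition}
\begin{proof}
Keep two copies of Algorithm~\ref{alg:main}, with $k=n+1$ and $k=1$. After the agent is chosen, a coin $\xi_t\in\{0,1\}$ of mean $\tau$ assigns the round to the first copy if $\xi_t=1$ and to the second otherwise. The signal is $\star$, $\bot$, or, with probability at most $\tau$, a hypothesis. Its entropy, and hence the leakage, is at most $\log3+\tau\log n$.

The proof of Theorem~\ref{thm:upper} is unaffected by skipped rounds. So each copy meets its bound on its own rounds, with ratios $1$ and $m$ respectively. By the Azuma--Hoeffding inequality and a union bound, $\E\max_h|\sum_t(\xi_t-\tau)\ell_t(h)|=O(\sqrt{T\ln n})$. The optimal losses on the two subsequences therefore have expectations at most $\tau\E[\OPT]$ and $(1-\tau)\E[\OPT]$, up to this error.
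\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:mi}
Fix $m\ge2$ and $\epsilon\in(0,1)$. For all sufficiently large $n$ there is an $r$ such that, for every $\tau\in[0,1]$, no learner with leakage $\tau\log n$ has ratio $m-(m-1)\tau-\epsilon$ on $\cI(m,n,r)$.
\end{theorem}

We use a random covering argument, as in rate--distortion theory, to find $o(n)$ signals that account for all but about a $\tau$ fraction of the classifiers. The remaining classifiers define one more blocking family.

\begin{proof}
Let $K=\lceil n/\log n\rceil$ and $r=K+\lceil(n-K)/m\rceil$, so that Lemma~\ref{lem:kneser} applies to $K+1$ families and $r/n=1/m+o(1)$. All $o(1)$ terms are as $n\to\infty$, uniformly in $\tau$ and the policy. Let $\alpha=1/(n|\cX|)$, and fix a policy $(S,h)$ with $I(S;h)\le\tau\log n$.

If some center or guard has loss at least $\alpha^2$, the adversary chooses it. So assume there is none. By Lemma~\ref{lem:guard}, $D(c)\le2\alpha^2$ for every center.

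\emph{Step 1: the signal certifies a blocking family.}
Let $\cP_s=\{A:f_s(A)>1-\alpha\}$. Call a signal $s$ and a classifier $h$ \emph{compatible} if $\cP_s$ is blocking and $h$ equals $1$ on all of $\cP_s$. By Markov's inequality, $\cP_S$ misses a given center with probability at most $2\alpha$. For a given leaf, $\Pr[A\in\cP_S,\ h(A)=0]\le\alpha$. There are as many guards as centers, so $(S,h)$ is incompatible with probability at most $\alpha|\cX|=1/n$.

\emph{Step 2: a short list of signals.}
For a classifier $h$, let $\kappa(h)$ be the probability that an independent signal drawn from $q$ is compatible with $h$. Let $e(h)$ be the conditional probability, given $h$, that $S$ is compatible with $h$. The mutual information is the average relative entropy between the law of $S$ given $h$ and $q$. Data processing, applied to the indicator of compatibility, gives
\[
I(S;h)\ge\E\left[e(h)\log\frac{e(h)}{\kappa(h)}+(1-e(h))\log\frac{1-e(h)}{1-\kappa(h)}\right]\ge\E\left[e(h)\log\frac1{\kappa(h)}\right]-1.
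\]
With $\theta=(\log n)^2/n$, this and Step 1 imply
\[
\Pr[\kappa(h)<\theta]\le\frac{\tau\log n+1}{\log(1/\theta)}+\frac1n=\tau+o(1).
\]
Draw $K$ independent signals from $q$. A classifier with $\kappa(h)\ge\theta$ is compatible with none of them with probability at most $e^{-\theta K}\le1/n$. We can therefore fix $s_1,\dots,s_K$ such that
\[
\beta:=\Pr[h\text{ is compatible with none of }s_1,\dots,s_K]\le\tau+o(1).
\]

\emph{Step 3: a common leaf.}
Let $U$ be the event that $h$ is compatible with $S$ but with none of the $s_i$. Then $\Pr[U]\ge\beta-1/n$. On $U$, the classifier $h$ labels some leaf of each center with $1$. Hence
\[
\cP^*=\bigl\{A:\Pr[U,\ h(A)=1]\ge\Pr[U]/m\bigr\}
\]
is blocking. By Lemma~\ref{lem:kneser}, some leaf $A$ lies in $\cP^*$ and in every $\cP_{s_i}$ that is blocking. Whenever $h$ is compatible with some $s_i$, we have $h(A)=1$. The loss on $(A,-1)$ is thus
\[
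\Pr[h(A)=1]\ge1-\beta+\frac{\beta-1/n}{m}\ge\frac{m-(m-1)\tau}{m}-o(1).
\]

Put $\rho=m-(m-1)\tau-\epsilon$. For large $n$, this loss is at least $\rho\,r/n+\epsilon/(2m)$. Lemma~\ref{lem:avg} applies with $c=\min\{\alpha^2,\epsilon/(2m)\}>0$.
\end{proof}

\section{Undirected Graphs}

\subsection{Upper Bound}

The standard sparsification of mixed strategies \citep{althofer} gives a bound for every graph.

\begin{proposition}\label{prop:sample}
On every instance, $k+1$ signals suffice for regret
\[
T\sqrt{\frac{\ln(4|\cX|)}{2k}}+4T^{2/3}\ln^{1/3}n.
\]
\end{proposition}
\begin{proof}
Given $p$, sample $k$ hypotheses from $p$. By Hoeffding's inequality and a union bound, some sample approximates $\sum_hp(h)a_h(u)$ within $\sqrt{\ln(4|\cX|)/(2k)}$ at every node $u$. In round $t$, fix such a sample for $p_t$ and announce a uniformly random member, except that $\star$ is used with probability $\gamma=(\ln n/T)^{1/3}$. We may assume $\gamma\le1$, as the bound is otherwise trivial.

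Apply Lemma~\ref{lem:weights} with $\hat\ell_t=\ell_t\ind{S_t=\star}/\gamma$ and $\eta=\gamma^2$. Then $\E_tg_t\ge\sum_hp_t(h)\ell_t(h)-\eta/\gamma$. Beyond the approximation error, the regret is at most $\gamma T+\eta T/\gamma+2\ln n/\eta=4\gamma T$.
\end{proof}

In particular, any graph satisfying Theorem~\ref{thm:onebit} must have $2^{\Omega(n)}$ nodes.

\subsection{Lower Bound}

For sublinear regret, one signal per hypothesis is necessary even on small graphs of constant degree.

\begin{theorem}\label{thm:undirected}
Let $n=2^d$. There is an undirected graph with maximum degree three and $O(n^2)$ nodes, and a class of $n$ hypotheses, on which every learner that uses $k<n$ signals can be forced to suffer regret
\[
\frac{\sqrt{n-k}}{n\,(16d+40)}\cdot T.
\]
\end{theorem}

For $k\ge2$, taking $2k\le n<4k$ gives regret $\Omega(T/(\sqrt k\log k))$ on $O(k^2)$ nodes. This matches the linear term of Proposition~\ref{prop:sample} up to logarithmic factors. The proof turns a good policy into a matrix of rank at most $k$ that is close to the identity, and ends with a standard rank bound \citep[see][]{alon09}.

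\begin{proof}
Index the hypotheses by $i\in\mathbb F_2^d$. For each nonzero $\alpha\in\mathbb F_2^d$, build a tree $\mathcal T_\alpha$ by taking a complete binary tree of depth $d+1$ and giving one child to half of its leaves. It has depth $d+2$, with $n$ leaves at even depth and $n$ at odd depth. Hypothesis $h^i$ labels a node of depth $j$ in $\mathcal T_\alpha$ with $1$ if and only if $\alpha\cdot i\equiv j\pmod2$. For each nonzero $\beta\ne\alpha$, reserve one even and one odd leaf of $\mathcal T_\alpha$.

To \emph{link} two nodes is to add a new node, adjacent only to them, that every hypothesis labels $0$. Replace each tree edge by a link. For each pair $\alpha\ne\beta$, link both leaves of $\mathcal T_\alpha$ reserved for $\beta$ to both leaves of $\mathcal T_\beta$ reserved for $\alpha$. The graph has maximum degree three and $O(n^2)$ nodes. The average of $a_h(u)$ over $\cH$ is $1/2$ at tree nodes and $1$ at links within a tree. It is $3/4$ at links between trees, since distinct nonzero parities are pairwise independent.

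Fix a policy and write $a(u)=a_{f_S}(u)$, a random variable depending on the signal. Let $\epsilon$ be the largest absolute difference, over all nodes $u$, between $\E\,a(u)$ and the average of $a_h(u)$. For a suitable label, some agent has $L=\bar\ell+\epsilon$. By Lemma~\ref{lem:avg}, it suffices to bound $\epsilon$ from below.

For a tree node $x$, let $\zeta(x)=2a(x)-1\in[-1,1]$, so that $|\E\zeta(x)|\le2\epsilon$. Let $z$ link $x$ and $x'$, and let $a^-\le a^+$ be the values $a(x),a(x')$ in increasing order. Since $N[z]\subseteq N[x]\cup N[x']$, we have $a(z)\le a^+$.

If the link lies within a tree, then $\E[1-a^+]\le\epsilon$ and $\E[a^-+a^+]\le1+2\epsilon$, so $\E\,a^-\le3\epsilon$. Both $|a^-+a^+-1|$ and $a(x)(1-a(x))$ are at most $a^-+(1-a^+)$. Therefore
\begin{equation}\label{eq:tree}
\E|\zeta(x)+\zeta(x')|\le8\epsilon,\qquad\E\,\zeta(x)^2\ge1-16\epsilon.
\end{equation}
If the link joins two trees, then $\E[(1-\zeta(x))(1-\zeta(x'))]\le4\,\E[1-a^+]\le1+4\epsilon$, and so
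\begin{equation}\label{eq:cross}
\E[\zeta(x)\zeta(x')]\le8\epsilon.
\end{equation}

Let $\zeta_\alpha$ be the value of $\zeta$ at the root of $\mathcal T_\alpha$, and let $\zeta_0=1$. By \eqref{eq:tree}, a node $x$ of depth $j$ in $\mathcal T_\alpha$ has $\E|\zeta(x)-(-1)^j\zeta_\alpha|\le8j\epsilon$. Applying \eqref{eq:cross} to leaves of equal parity and to leaves of opposite parity gives
\[
|\E[\zeta_\alpha\zeta_\beta]|\le8\epsilon+16(d+2)\epsilon=(16d+40)\epsilon
\]
for distinct nonzero $\alpha,\beta$. Thus every entry of the $n\times n$ matrix $M=(\E[\zeta_\alpha\zeta_\beta])_{\alpha,\beta}$ is within $(16d+40)\epsilon$ of the corresponding entry of the identity.

The symmetric matrix $M$ is a sum of one rank-one matrix per signal. So $M-I$ has the eigenvalue $-1$ with multiplicity at least $n-k$, and
\[
n-k\le\|M-I\|_F^2\le n^2(16d+40)^2\epsilon^2.\qedhere
\]
\end{proof}

\section{Personalized Recommendations}

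\subsection{Model}

We now let the agent speak before the random draw, and drop the assumption that manipulations are known. Let $\cX$ be countable. In round $t$ the adversary chooses $(u_t,y_t)$ and a private cost function $c_t:\cX\to[0,\infty]$ with $c_t(u_t)=0$. Acceptance is worth $1$, so the agent's \emph{surplus} at $v$ is $b_t(v)=\max\{0,1-c_t(v)\}$. We assume that $b_t$ has finite support and that no cost is exactly $1$. Then $h$ accepts the agent if and only if it labels some node in the support of $b_t$ with $1$, and this defines $\ell_t(h)$. The free-edges model is the case where $b_t$ is the indicator of $N[u_t]$.

The learner commits to a randomized rule for answering reports, and then the adversary chooses the agent. The agent reports any nonzero, finitely supported $\sigma:\cX\to[0,\infty)$, at no cost and without verification. The learner replies with one node, which is the only node it will accept, or with a refusal. An agent offered $z$ moves there if $b_t(z)>0$, and has utility $b_t(z)$. A refusal gives utility $0$. The agent chooses any report that maximizes its expected utility in this round. Afterwards the learner sees $y_t$.

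\subsection{Upper Bound: Ask-and-Recommend Algorithm}

The learner draws a hypothesis and recommends the agent's best response to it. This makes truth-telling optimal, but other reports may be equally good. To rule them out, it occasionally makes an offer that implements the spherical scoring rule \citep[see][]{gneiting}.

Fix a distribution $\omega$ of full support on $\cX$. Write $\langle b,\sigma\rangle=\sum_v\omega(v)b(v)\sigma(v)$ and $\|\sigma\|=\langle\sigma,\sigma\rangle^{1/2}$. By the Cauchy--Schwarz inequality, $\sum_v\omega(v)\sigma(v)\le\|\sigma\|$, so the offer probabilities in Algorithm~\ref{alg:consult} sum to at most one.

\begin{algorithm}[ht]
\caption{Ask-and-recommend algorithm.}\label{alg:consult}
Fix $\epsilon\in(0,1/2]$ and set $w_1(h)\gets1$ for all $h\in\cH$\;
\For{$t=1,2,\dots$}{
Receive the report $\sigma_t$\;
With probability $2^{-t}$: offer each $v$ with probability $\omega(v)\sigma_t(v)/\|\sigma_t\|$, and refuse otherwise\;
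With probability $1-2^{-t}$: draw $h\sim p_t\propto w_t$, and offer a node maximizing $h(v)\sigma_t(v)$, or refuse if the maximum is $0$\;
Observe $y_t$. Multiply by $1-\epsilon$ the weight of each hypothesis that errs on an agent with surplus $\sigma_t$ and label $y_t$\;
}
\end{algorithm}

\begin{theorem}\label{thm:consult}
Under Algorithm~\ref{alg:consult}, the optimal reports of agent $t$ are exactly the positive multiples of $b_t$. Against any adaptive adversary,
\[
\E[\mistake(T)]\le(1+\epsilon)\,\E[\OPT]+\frac{\ln n}{\epsilon}+1.
\]
\end{theorem}
\begin{proof}
In the second branch, the agent's utility given $h$ is at most $\max_vh(v)b_t(v)$, and every positive multiple of $b_t$ attains this. In the first branch, its expected utility is $\langle b_t,\sigma_t\rangle/\|\sigma_t\|\le\|b_t\|$, with equality exactly when $\sigma_t$ is a positive multiple of $b_t$. The first branch has positive probability, which proves the first claim.

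So $\sigma_t$ and $b_t$ have the same support, and the weights are updated with the true losses $\ell_t$. In the second branch the learner errs exactly when the drawn hypothesis does. The randomized weighted majority bound \citep{lw} gives $\sum_t\sum_hp_t(h)\ell_t(h)\le(1+\epsilon)\OPT+\ln n/\epsilon$ on every sequence. The first branch adds at most $\sum_t2^{-t}\le1$ expected mistakes.
\end{proof}

Inactive nodes affect no hypothesis, so we may restrict $b_t$ and the reports to active nodes and answer a zero report with a refusal. An agent who can reach no active node is then rejected by the learner and by all hypotheses, whatever it reports. Its report could still corrupt the weights, so the short-reply version keeps the full report and changes only the first branch: if the sampled node $v$ is inactive, the learner sends a refusal but accepts $v$ if it is presented. This would weaken the incentive to report inactive nodes correctly, so we make the claim about reply length only in the following simpler form. When $m$ bounds the number of \emph{all} reachable nodes, as $m=\Delta+1$ does, Algorithm~\ref{alg:consult} as stated has at most $m+1$ possible replies to an optimal report. Its reply therefore takes $\log(m+1)$ bits.

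Theorem~\ref{thm:consult} relies on exact best responses, since the incentive provided by the first branch is small. Replacing $2^{-t}$ by any $\gamma_t\in(0,1]$ changes the last term of the bound to $\sum_t\gamma_t$.

\subsection{Discussion on transparency}

The learner benefits from transparency because it can direct a qualified agent to a manipulation that the adversary could not predict. One agent needs only about $\log\Delta$ bits of direction. A public signal must direct every agent who might have arrived, and in our construction it must therefore specify a whole blocking family. Lemma~\ref{lem:kneser} shows that a short list of such families always has a predictable member. A recommendation avoids this, because it has to serve only the agent who asked.

\section{Conclusion and Open Problems}

We determined the worst-case value of public disclosure in online strategic classification, both for a bounded number of signals and for bounded mutual information. In each case the optimal policy mixes complete disclosure with none. A single personalized recommendation does better than either, and recovers the guarantees of non-strategic learning.

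Two questions remain open. First, our exact lower bounds use graphs of large in-degree. On undirected graphs of bounded degree, we showed that ratio $1$ requires $n$ signals, but we do not know whether ratio $1+\epsilon$ can be achieved with a number of signals that depends only on $\Delta$ and $\epsilon$. Second, it would be useful to know how much of Theorem~\ref{thm:consult} survives when agents only approximately maximize their utility.

\appendix
\section{Supplementary Materials}

\subsection{Proof of Lemma~\ref{lem:kneser}}\label{app:kneser}

We use the following theorem of \citet{sarkaria}; see also \citet[Theorem 1.1]{lz}.

\begin{theorem}[Sarkaria]\label{thm:sarkaria}
Let $m$ be prime and $1\le j\le(m-1)n/m$. Color the $j$-element subsets of $[n]$ with fewer than $n-\frac{m}{m-1}(j-1)$ colors. Then some $m$ sets of one color, not necessarily distinct, have empty intersection.
\end{theorem}

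\citet{lz} found a gap in the original extension to composite $m$. That case follows from \citet{aj}, as noted by \citet{alon21}. We include a short reduction, so that only the prime case is needed.

Call a family $\cU$ of subsets of a finite set $V$ \emph{$m$-unavoidable} if it is closed under taking supersets in $V$ and, whenever $V=A_1\cup\dots\cup A_m$, it contains some $A_i$. Fix $k$ and put $r_m(n)=k-1+\lceil(n-k+1)/m\rceil$.

\begin{lemma}\label{lem:unavoidable}
If $|V|=n\ge k$ and $\cU_1,\dots,\cU_k$ are $m$-unavoidable, then they share a set of size $r_m(n)$.
\end{lemma}
\begin{proof}
If $n=k$, take $V$ itself. So let $n>k$.

Suppose first that $m$ is prime, and let $j=n-r_m(n)$. Then $1\le j\le\frac{m-1}{m}(n-k+1)$, so
\[
n-\frac{m}{m-1}(j-1)\ge k-1+\frac{m}{m-1}>k.
\]
If the claim fails, color each $j$-element set $B$ with an index $s$ such that $V\setminus B\notin\cU_s$. Theorem~\ref{thm:sarkaria} gives $m$ sets of one color $s$ with empty intersection. Their complements cover $V$, and none lies in $\cU_s$. This is a contradiction.

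Now let $m=m_1m_2$, and assume the lemma for $m_1$ and $m_2$. Let $\cU_s'$ consist of the sets $B\subseteq V$ such that every way of writing $B$ as a union of $m_2$ sets uses a member of $\cU_s$. This family is closed under supersets, because $\cU_s$ is. It is $m_1$-unavoidable, since otherwise $V$ would be a union of $m_1m_2$ sets outside $\cU_s$. So the families $\cU'_s$ share a set $B$ of size $r_{m_1}(n)\ge k$. The families $\{A\in\cU_s:A\subseteq B\}$ are $m_2$-unavoidable on $B$. They therefore share a set of size $r_{m_2}(r_{m_1}(n))=r_m(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kneser}]
Given blocking families $\cP_1,\dots,\cP_k$, let $\cU_s$ consist of the sets $A\subseteq[n]$ such that every leaf containing $A$ lies in $\cP_s$. This family is closed under supersets. If $[n]$ were a union of $m$ sets outside $\cU_s$, we could enlarge each to a leaf outside $\cP_s$ and obtain a center missed by $\cP_s$. So $\cU_s$ is $m$-unavoidable. By Lemma~\ref{lem:unavoidable}, the families $\cU_s$ share a set of size $r$. This set is a leaf, and it lies in every $\cP_s$.
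\end{proof}

\end{document}
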